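\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Synthesis of Gaussian Trees with Sign Ambiguity:\\ A Short Achievability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The observed variables of a latent Gaussian tree do not reveal the signs of its hidden variables. Moharrer, Wei, Amariucai and Deng used these signs as a second source of randomness, and gave a region of rates at which the observed vector can be synthesized in total variation. We give a short, self-contained proof of their theorem. It consists of the elementary inequality $\|q-p\|_{TV}^2\le\int q\min\{1,q/p-1\}$, one conditional mean, and Chebyshev's inequality. It uses no soft covering lemma, typical sets, time sharing, or conversion from relative entropy or fidelity. We also determine what happens on the boundary of the region, and give brief proofs of the other three theorems of their paper.
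\end{abstract}

\section{Introduction}

Consider a Gaussian tree with observed variables $\bX=(X_1,\dots,X_n)$ and hidden variables $\bY=(Y_1,\dots,Y_k)$. Algorithms such as those of Choi et al.~\cite{choi} learn the tree from samples of $\bX$, but no algorithm can tell $Y_j$ from $-Y_j$. In \cite{mwad}, Moharrer et al.\ described this ambiguity by a random sign vector $\bB$ and viewed the tree as a channel from $(\bY,\bB)$ to $\bX$. Their main result \cite[Theorem 3]{mwad} says that, for a star, a Gaussian codebook and a sign codebook synthesize the output whenever their rates satisfy
\begin{equation}\label{eq:region}
R_Y\ge I(\bX;Y),\qquad R_Y+R_B\ge I(\bX;Y,B).
\end{equation}

There are several routes to results of this kind, which go back to Wyner \cite{wyner} and to Han and Verd\'u \cite{hv}. The argument in \cite{mwad} appeals twice to the \textit{soft covering lemma}, which Cuff \cite{cuff} proves by splitting the output density into typical and atypical parts and bounding the variance of the former. With two separate codebooks the problem is one of \textit{multiple-access resolvability}, studied by Steinberg \cite{steinberg}. Frey et al.~\cite{frey} obtain the corresponding region for finite alphabets, in a stronger high-probability form, from two typical sets, concentration bounds and time sharing. Sen \cite{sen} handles several codebooks by a telescoping decomposition, and Li and Anantharam \cite{li} derive soft covering from the Poisson matching lemma.

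The shortest arguments we know condition on the transmitted codeword and average out the others. Hayashi \cite{hayashi} and Hou and Kramer \cite{hk} do this for relative entropy. Since the logarithm is unbounded, they then need a tail estimate or an exponential moment, and Pinsker's inequality is needed to return to total variation. Yassaee \cite{yassaee}, building on \cite{yag}, avoids the unboundedness by applying Jensen's inequality to the fidelity, which can then be compared with total variation. These are the works closest to ours, and the conditioning step below is theirs.

In this paper we apply that step to the likelihood ratio itself, capped at $2$. A one-line identity shows that the capped ratio controls total variation (Lemma~\ref{lem:cap}). It is bounded, so its tails play no role. It is also the minimum of a constant and a linear function of the synthesized density, so averaging needs only $E\min\{1,W\}\le\min\{1,EW\}$. One conditional mean then produces two error terms, one for each inequality in \eqref{eq:region}, and the whole region follows at once. The saving is largest over the typical-set proofs. Over the fidelity method it is more modest, and consists in removing the square roots and the conversion to total variation.

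Section~\ref{sec:formulation} sets up the model. Section~\ref{sec:main} contains the results, with theorems numbered as in \cite{mwad}. The complete proof of the main theorem is in Section~\ref{sec:star} and uses none of the other theorems. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:formulation}

\subsection{The signal model}

Let $(\bX,\bU)$ be a centered Gaussian vector with unit variances, indexed by the nodes of a tree. The $n$ nodes of $\bX$ are observed and the $k\ge1$ nodes of $\bU$ are hidden. Each edge $e$ has a weight $\rho_e$ with $0<|\rho_e|<1$, and the correlation $\rho_{uv}$ of two nodes is the product of the weights on the path between them. The tree is fixed and \textit{minimal}, meaning that every hidden node has at least three neighbors.

Let $B_1,\dots,B_k\in\{-1,1\}$ be independent of each other and of $(\bX,\bU)$, with $P(B_j=1)=\pi_j\in[0,1]$. Put $\bY=\bB\circ\bU$, the coordinatewise product. The synthesis channel is the conditional density $p(\bx|\mathbf{y},\mathbf{b})$. For a star, which has a single hidden node, it is
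\begin{equation}\label{eq:star}
X_r=\alpha_rBY+Z_r,\qquad r=1,\dots,n,
\end{equation}
where $Y\sim N(0,1)$, $B$ and the noises $Z_r\sim N(0,\sigma_r^2)$ are independent. In \eqref{eq:star} we allow any $n\ge1$, any real $\alpha_r$ and any $\sigma_r>0$.

Logarithms are to base $2$. We write $a_+=\max\{a,0\}$ and $\|q-p\|_{TV}=\frac12\int|q-p|=\int(p-q)_+$.

\subsection{The role of the sign vector $\bB$}

Given $\bB=\mathbf{b}$, the vector $(\bX,\bY)$ is a Gaussian tree with weights $b_ub_v\rho_{uv}$, where we set $b_u=1$ at observed nodes. Theorem~\ref{thm:signs}, proved in Appendix~\ref{app:signs}, says that there is no other ambiguity.

\begin{thm}[{\cite[Theorem 1]{mwad}}]\label{thm:signs}
Weightings $\rho$ and $\rho'$ of a minimal tree give the same covariance $\Sigma_\bx$ if and only if $\rho'_{uv}=b_ub_v\rho_{uv}$ on every edge, for some $\mathbf{b}\in\{-1,1\}^k$. This $\mathbf{b}$ is unique. Hence the correlations between a hidden node and its observed neighbors change sign together, and exactly $2^k$ weightings give $\Sigma_\bx$.
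\end{thm}

\section{Main Results}\label{sec:main}

\subsection{The total rate needed to generate the output $\bX$}

The bound on the sum rate in \eqref{eq:region} does not depend on the law of the signs. The proof is in Appendix~\ref{app:total}.

\begin{thm}[{\cite[Theorem 2]{mwad}}]\label{thm:total}
For a given minimal tree, $I(\bX;\bY,\bB)$ is determined by $\Sigma_\bx$. If every observed node is a leaf, then
\[
I(\bX;\bY,\bB)=\frac12\log\frac{|\Sigma_\bx|}{\prod_{i=1}^n\left(1-\rho_{ii'}\rho_{ii''}/\rho_{i'i''}\right)},
\]
where $i,i',i''$ are observed nodes in three different branches at the hidden neighbor of $i$.
\end{thm}

\subsection{Synthesis of the output vector $\bX$}

For the channel \eqref{eq:star} and a block length $N$, draw Gaussian codewords $Y[1],\dots,Y[M_Y]$ and sign codewords $B[1],\dots,B[M_B]$. All their symbols are independent, with the laws of $Y$ and $B$ respectively. Sending a uniformly chosen pair of codewords produces the density
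\begin{equation}\label{eq:q}
q(\bx^N)=\frac1{M_YM_B}\sum_{i=1}^{M_Y}\sum_{j=1}^{M_B}\prod_{t=1}^Np(\bx_t|Y_t[i],B_t[j]).
\end{equation}
The target is $p^N(\bx^N)=\prod_tp(\bx_t)$. A pair of nonnegative rates $(R_Y,R_B)$ is \textit{achievable} if there are sizes with $\frac1N\log M_Y\to R_Y$ and $\frac1N\log M_B\to R_B$ for which
\begin{equation}\label{eq:goal}
E\|q-p^N\|_{TV}\to0,
\end{equation}
the expectation being over the codebooks. The scheme and the criterion are those of \cite[(5), (6)]{mwad}, where the sizes are written as $2^{NR_Y}$ and $2^{NR_B}$. We prove \eqref{eq:goal} for those very sizes, rounded up, in the interior of \eqref{eq:region}. On the boundary the rates have to be understood as limits, as Proposition~\ref{prop:sharp} will show.

\subsubsection{The star model}\label{sec:star}

\begin{lem}\label{lem:cap}
For probability densities $p>0$ and $q$, with $L=q/p$,
\[
\|q-p\|_{TV}^2\le\int q\,\min\{1,L-1\}.
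\]
\end{lem}

\begin{proof}
Checking the cases $L\le2$ and $L>2$ gives
\[
(1-L)_+^2\le\min\{1,(L-1)^2\}=L\min\{1,L-1\}-(L-1).
\]
Integrate against $p$. The last term integrates to zero, and the left side integrates to at least $\left(\int p\,(1-L)_+\right)^2=\|q-p\|_{TV}^2$.
\end{proof}

\begin{thm}[{\cite[Theorem 3]{mwad}}]\label{thm:main}
For the channel \eqref{eq:star} and any law of $B$, all nonnegative rates satisfying \eqref{eq:region} are achievable. More precisely, \eqref{eq:goal} holds whenever $\Delta_N/\sqrt N\to\infty$, where
\[
\Delta_N=\min\bigl\{\log M_Y-NI(\bX;Y),\ \log(M_YM_B)-NI(\bX;Y,B)\bigr\}.
\]
\end{thm}

\begin{proof}
Fix $\bx^N$ and put
\[
\ell_{ij}=\prod_{t=1}^N\frac{p(\bx_t|Y_t[i],B_t[j])}{p(\bx_t)},\qquad
m_i=\prod_{t=1}^N\frac{p(\bx_t|Y_t[i])}{p(\bx_t)},
\]
so that $L=q/p^N$ is the average of the $\ell_{ij}$. Condition on $Y[1]$ and $B[1]$. Each $\ell_{ij}$ with $i\ne1$ has conditional mean $1$, because averaging $p(\bx|Y,b)$ over $Y\sim N(0,1)$ gives $p(\bx)$ for either sign $b$. Each $\ell_{1j}$ with $j\ne1$ has conditional mean $m_1$. Hence
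\begin{equation}\label{eq:mean}
E\bigl[L-1\,\big|\,Y[1],B[1]\bigr]\le\delta:=\frac{m_1}{M_Y}+\frac{\ell_{11}}{M_YM_B}.
\end{equation}
Apply in turn Lemma~\ref{lem:cap}, the symmetry among the pairs $(i,j)$, and \eqref{eq:mean}:
\begin{align}
E\|q-p^N\|_{TV}^2
&\le\int p^N\,E\bigl[L\min\{1,L-1\}\bigr]\notag\\
&=\int p^N\,E\bigl[\ell_{11}\min\{1,L-1\}\bigr]
\le\int p^N\,E\bigl[\ell_{11}\min\{1,\delta\}\bigr].\label{eq:chain}
\end{align}
In the last step $\ell_{11}$ is fixed by the conditioning, and the mean of a minimum is at most the minimum of the means.

Now $p^N\ell_{11}$ is the output density when $(Y[1],B[1])$ is sent. So the right side of \eqref{eq:chain} equals
\[
E\min\Bigl\{1,\ \frac{2^{S_1}}{M_Y}+\frac{2^{S_2}}{M_YM_B}\Bigr\},
\]
where $(S_1,S_2)$ is a sum of $N$ independent copies of
\[
(\imath_1,\imath_2)=\Bigl(\log\frac{p(\bX|Y)}{p(\bX)},\ \log\frac{p(\bX|Y,B)}{p(\bX)}\Bigr).
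\]
These two variables have means $I(\bX;Y)$ and $I(\bX;Y,B)$. Their variances have a finite sum $v$, since both variables lie between the two quadratic polynomials $\log[p(\bX|Y,\pm1)/p(\bX)]$. For $\Delta_N>0$, Chebyshev's inequality shows that, except with probability $4vN/\Delta_N^2$, neither $S_1$ nor $S_2$ exceeds its mean by more than $\Delta_N/2$. Therefore
\[
\bigl(E\|q-p^N\|_{TV}\bigr)^2\le E\|q-p^N\|_{TV}^2\le\frac{4vN}{\Delta_N^2}+2\cdot2^{-\Delta_N/2}\longrightarrow0.
\]

Given \eqref{eq:region}, take $M_Y=\lceil2^{NR_Y+N^{2/3}}\rceil$ and $M_B=\lceil2^{NR_B}\rceil$, so that $\Delta_N\ge N^{2/3}$. If both inequalities in \eqref{eq:region} are strict, then $\Delta_N$ grows linearly even without the term $N^{2/3}$.
\end{proof}

\begin{rmk}
Without the cap, the integral in Lemma~\ref{lem:cap} is the $\chi^2$ divergence. The proof would then end with $E2^{S_1}$ and $E2^{S_2}$, which are dominated by rare outputs and lead to larger rates. The cap thus does the work usually done by typical sets. Pointwise comparison of integrands is a standard way to prove inequalities of this type \cite{sv}. Our contribution is the choice of this one and its use here.
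\end{rmk}

The condition on $\Delta_N$ cannot be weakened. The proof, in Appendix~\ref{app:sharp}, is the usual threshold test. The $\sqrt N$ scale is known for a single codebook from Watanabe and Hayashi \cite{wh}.

\begin{prop}\label{prop:sharp}
If some $\alpha_r\ne0$, then \eqref{eq:goal} holds only if $\Delta_N/\sqrt N\to\infty$. In particular, it fails for the sizes $\lceil2^{NR_Y}\rceil$ and $\lceil2^{NR_B}\rceil$ when either inequality in \eqref{eq:region} is an equality.
\end{prop}

\begin{rmk}
In \cite[Appendix C]{mwad}, a codeword is indexed by the pair $(i,j)$. If these codewords are drawn independently for all pairs, then, since $BY\sim N(0,1)$, we are in the case of $M_YM_B$ Gaussian codewords and one sign codeword. Theorem~\ref{thm:main} therefore covers that ensemble too.

The same appendix also seeks an output close to $p^N$ given the sign index. This is not part of the theorem or of \eqref{eq:goal}, and it does not hold throughout \eqref{eq:region}. Fixing the sign index amounts to taking $M_B=1$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}, the property holds for $R_Y>I(\bX;Y,B)$ and fails for $R_Y<I(\bX;Y,B)$.
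\end{rmk}

The region is largest for uniform signs. This is \cite[Theorem 4]{mwad} for the star, and it was extended to other trees in \cite{layered}.

\begin{thm}\label{thm:uniform}
For any tree, $\pi_1=\dots=\pi_k=1/2$ minimizes $I(\bX;\bY)$ and maximizes $I(\bX;\bB|\bY)$. For a star with some $\alpha_r\neq0$, it is the only optimal choice.
\end{thm}

\begin{proof}
The two quantities add up to $I(\bX;\bY,\bB)=I(\bX;\bU)$, so it suffices to treat the first. Taking absolute values and signs coordinatewise, we have $|\bY|=|\bU|$ and
\[
I(\bX;\bY)=I(\bX;|\bU|)+I\bigl(\bX;\sgn\bY\,\big|\,|\bY|\bigr).
\]
The first term does not involve $\bB$. The second vanishes for uniform signs, because $\sgn\bY=\bB\circ\sgn\bU$ is then independent of $(\bX,\bU)$. For the star, Bayes' rule gives
\[
E\bigl[\sgn Y\,\big|\,\bX,|Y|\bigr]=(2\pi_1-1)\tanh\Bigl(|Y|\sum_r\alpha_rX_r/\sigma_r^2\Bigr).
\]
If $\pi_1\ne1/2$, this depends on $\bX$, so the second term is positive.
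\end{proof}

\subsubsection{Several hidden inputs and several layers}

With several hidden nodes, $\bY$ and $\bB$ are in general dependent, and \cite{mwad} outlines a codebook divided into sub-blocks. We obtain the same rate inequalities with a different, standard construction, the superposition codebook. Draw the codewords $\bY[i]$ independently from $p_\bY^N$. Given these, draw $\bB[i,j]$, $j\le M_B$, independently from $\prod_tp_{\bB|\bY}(\cdot|\bY_t[i])$, and use $\bB[i,j]$ in place of $B[j]$ in \eqref{eq:q}.

\begin{cor}\label{cor:general}
Let $(\bX,\bU)$ be any nonsingular centered Gaussian vector, let $\bB$ be a sign vector independent of it, and let $\bY=\bB\circ\bU$. With the superposition codebook, all nonnegative rates with $R_Y\ge I(\bX;\bY)$ and $R_Y+R_B\ge I(\bX;\bY,\bB)$ are achievable.
\end{cor}

\begin{proof}
Condition on $(\bY[1],\bB[1,1])$. A pair with $i\ne1$ is independent of this one and has law $p_{\bY\bB}^N$, so $\ell_{ij}$ has mean $1$. For $j\ne1$, $\ell_{1j}$ has mean $m_1$. Thus \eqref{eq:mean} holds. The pairs $(i,j)$ still play symmetric roles, and $\imath_1,\imath_2$ lie between the least and the greatest of the finitely many quadratics $\log[p(\bX|\bY,\mathbf{b})/p(\bX)]$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
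\end{proof}

Let the superscript $(l)$ denote the hidden nodes at distance $l$ from the observed ones. Apply Corollary~\ref{cor:general} with output $\bU^{(l)}$ and inputs $(\bY^{(l+1)},\bB^{(l+1)})$. Multiplying the output by any given sign sequence of layer $l$ preserves total variation, and so synthesizes $\bY^{(l)}$ given $\bB^{(l)}$. Since $\bB^{(l)}$ is independent of $(\bU^{(l)},\bY^{(l+1)},\bB^{(l+1)})$, the rate conditions read
\[
R_Y\ge I(\bY^{(l)};\bY^{(l+1)}|\bB^{(l)}),\qquad
R_Y+R_B\ge I(\bY^{(l)};\bY^{(l+1)},\bB^{(l+1)}|\bB^{(l)}).
\]
These are the bounds for one layer given in \cite[(10)]{mwad}.

\section{Conclusion}\label{sec:conclusion}

We proved the achievability theorem of \cite{mwad} by capping the likelihood ratio and computing one conditional mean. Codeword pairs that share the transmitted Gaussian codeword give the bound on $R_Y$, and the transmitted pair itself gives the bound on $R_Y+R_B$. For the star, the resulting condition on the sizes of the random codebooks is both necessary and sufficient. With a superposition codebook, the same computation applies to every latent Gaussian tree.

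\appendix

\section{Proof of Theorem \ref{thm:signs}}\label{app:signs}

If $\rho'_{uv}=b_ub_v\rho_{uv}$ on edges, the same holds for all pairs of nodes, since the signs at the interior nodes of a path cancel. So $\Sigma_\bx$ is unchanged. Also $b_u=\rho'_{ui}/\rho_{ui}$ for any observed $i$, which gives uniqueness.

Conversely, suppose $\rho$ and $\rho'$ give the same $\Sigma_\bx$, and let $u$ be hidden. There are at least three branches at $u$, and each contains a leaf, which is observed. Given an observed $i$, choose observed $i'$ and $i''$ so that the three lie in different branches. The product rule gives the classical triad identity
\begin{equation}\label{eq:triad}
\rho_{ui}^2=\rho_{ii'}\rho_{ii''}/\rho_{i'i''},
\end{equation}
and likewise for $\rho'$. Hence $\rho'_{ui}/\rho_{ui}=\pm1$. This sign is the same for observed $i$ and $i'$ in different branches, because $\rho_{ui}\rho_{ui'}=\rho_{ii'}=\rho'_{ui}\rho'_{ui'}$. Two nodes in one branch can both be compared with a node in another, so the sign is a constant $b_u$.

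Thus $\rho'_{ui}=b_u\rho_{ui}$ for every observed $i$ and every node $u$, with $b_u=1$ when $u$ is observed. For an edge $uv$, choose an observed $i$ on the side of $v$, possibly $v$ itself. Then $\rho'_{uv}=\rho'_{ui}/\rho'_{vi}=b_ub_v\rho_{ui}/\rho_{vi}=b_ub_v\rho_{uv}$. \qed

\section{Proof of Theorem \ref{thm:total}}\label{app:total}

The pairs $(\bY,\bB)$ and $(\bU,\bB)$ determine each other, and $\bB$ is independent of $(\bX,\bU)$. So $I(\bX;\bY,\bB)=I(\bX;\bU)$. By Theorem~\ref{thm:signs}, another weighting with the same $\Sigma_\bx$ only replaces $\bU$ by $\mathbf{b}\circ\bU$, which leaves this quantity unchanged.

If every observed node $i$ is a leaf, with hidden neighbor $u(i)$, then given $\bU$ the $X_i$ are independent Gaussians with variances $1-\rho_{u(i)i}^2$. Hence
\[
I(\bX;\bU)=h(\bX)-h(\bX|\bU)=\frac12\log\frac{|\Sigma_\bx|}{\prod_i(1-\rho_{u(i)i}^2)},
\]
and \eqref{eq:triad} gives the formula. \qed

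\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

We use the notation from the proof of Theorem~\ref{thm:main}. Both $\imath_1$ and $\imath_2$ have positive variance. Indeed $E2^{-\imath_1}=E2^{-\imath_2}=1$, so if either were constant it would be zero, and $\bX$ would be independent of $Y$. This contradicts $E[X_r^2|Y]=\alpha_r^2Y^2+\sigma_r^2$.

Suppose $\Delta_N/\sqrt N\not\to\infty$. Then, for some $c$, one of the two terms defining $\Delta_N$ is at most $c\sqrt N$ along an infinite subsequence. Suppose it is the second. Put $\tau=NI(\bX;Y,B)+(c+1)\sqrt N$, and let $A$ be the set of $\bx^N$ at which some $\ell_{ij}$ exceeds $2^\tau$. Since $\int p^N\ell_{ij}=1$, Markov's inequality and the union bound give
\[
p^N(A)\le M_YM_B2^{-\tau}\le2^{-\sqrt N}
\]
for every codebook. On the other hand, the output lies in $A$ whenever the ratio $\ell_{ij}$ of the transmitted pair exceeds $2^\tau$. So $E\,q(A)\ge P(S_2>\tau)$, which tends to a positive limit by the central limit theorem. As $\|q-p^N\|_{TV}\ge q(A)-p^N(A)$, \eqref{eq:goal} fails.

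If it is the first term, repeat the argument with $m_i$, $M_Y$, $I(\bX;Y)$ and $S_1$ in place of $\ell_{ij}$, $M_YM_B$, $I(\bX;Y,B)$ and $S_2$. Finally, the sizes in the last sentence of the proposition have $\Delta_N\le2$. \qed

\end{document}
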